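\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{sectsty}
\sectionfont{\fontsize{12}{15}\selectfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\level}{\mathcal{L}}
\newcommand{\up}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Moving Up the Cluster Tree by First Stepping Down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Qiao showed that the metric projection carries a regular level set of a density diffeomorphically onto any slightly higher level set. We give a short proof that uses only calculus. We first construct the inverse map, which is one step of gradient descent. It is surjective because nearest points exist, and a single inequality shows that the map and its differential are both injective. The argument also gives an explicit bound on the gap between the levels, with the best possible constant.

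\medskip\noindent
{\em Keywords and phrases:}
cluster tree; level sets; metric projection; normal compatibility; gradient flow
\end{abstract}

\section{INTRODUCTION}

Two ways of reading clusters off a density date from 1975. Hartigan \cite{hartigan} used the connected components of its upper level sets, which are nested and form the cluster tree. Fukunaga and Hostetler \cite{fukunaga} grouped together the points that gradient ascent brings to the same mode. Arias-Castro and Qiao \cite{source} tied these definitions together by studying two maps from one level set to another.

\paragraph{Moving via projection}
The first map sends each point at a regular level $t$ to the nearest point at level $t+\eta$. The main theorem of \cite{source} is that, for small $\eta$, this is a homeomorphism (Theorem~4.2 there) and even a diffeomorphism (Theorem~7.1). The proof uses Federer's results on the reach \cite{federer}, bounds the Hausdorff distance between the level sets, and obtains the homeomorphism from the normal compatibility theorem of Chazal, Lieutier and Rossignac \cite{chazal}. Differentiability then takes a separate and longer computation.

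Related tools exist for general submanifolds. The projection onto a fixed $C^2$ submanifold is $C^1$ near it \cite{foote, dudek, leobacher}, although this does not say that its restriction to a second submanifold is bijective. Pr\"uss and Simonett \cite{pruss} write a hypersurface as a normal graph over a nearby one, using a tubular neighborhood and the continuation of local inverses.

\paragraph{Moving via flow}
The second map follows the gradient lines at the speed that makes the density grow at unit rate. It is a diffeomorphism as long as no critical level is met \cite[Th 4.6, Th 7.2]{source}. This construction is classical in Morse theory \cite[Th 3.1]{milnor}.

\paragraph{Contribution}
We prove the projection theorem directly in its diffeomorphism form. The proof consists of three short claims, and its only tools are Taylor's formula, Lagrange multipliers, and the implicit and inverse function theorems. It makes no use of the reach, of tubular neighborhoods, or of any covering or connectedness argument. So that both maps are covered, we also prove the flow theorem, by the classical argument and with no claim of novelty.

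\paragraph{Setting}
Let $f$ be a twice continuously differentiable density on $\bbR^d$, and for $0 < t < \sup f$ write
\[
\level_t := \{x : f(x) = t\}, \qquad \up_t := \{x : f(x) \ge t\}.
\]
We assume that the level sets under consideration are bounded. This is used in the proofs of \cite{source} and is an explicit hypothesis in the sequel \cite{sequel}. Without it the projection theorem is false (Remark~\ref{rem:bounded}). We do not need $f$ to be a Morse function. As in \cite{source}, a diffeomorphism is a $C^1$ bijection with a $C^1$ inverse.

\section{MOVING VIA PROJECTION: NEARBY LEVELS}

The metric projection of a point onto a closed set consists of the points of that set nearest to it. Here is the theorem of Arias-Castro and Qiao.

\begin{thm}\label{thm:main}
Suppose that $\level_t$ contains no critical point of $f$. Then, for all sufficiently small $\eta > 0$, each $x \in \level_t$ has a unique nearest point $P_{t,\eta}(x)$ in $\level_{t+\eta}$, and $P_{t,\eta}$ is a diffeomorphism from $\level_t$ onto $\level_{t+\eta}$.
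\end{thm}

What we prove is a version in which `sufficiently small' is made explicit. Below, $B(\mathcal{A}, r)$ is the set of points at distance less than $r$ from $\mathcal{A}$, and matrices carry the operator norm.

\begin{thm}\label{thm:explicit}
Let $s \ne t$ and $p, \kappa > 0$, and set $r := p/\kappa$. Suppose that $\|\nabla f\| \ge p$ on $\level_t \cup \level_s$, that $\|\nabla^2 f\| \le \kappa$ on a convex set containing $B(\level_t \cup \level_s, r)$, and that
\begin{equation}\label{gap}
|s - t| < \frac{p^2}{2\kappa}.
\end{equation}
Then the metric projection onto $\level_s$ is single-valued on $\level_t$ and is a diffeomorphism from $\level_t$ onto $\level_s$.
\end{thm}

\begin{rem}
The hypotheses are symmetric in $s$ and $t$, so the projection from $\level_s$ to $\level_t$ is a diffeomorphism as well. The constant $1/2$ in \eqref{gap} cannot be increased; see Proposition~\ref{prp:sharp} in Section~\ref{sec:finer}.
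\end{rem}

\section{MOVING VIA FLOW: DISTANT LEVELS}

On the open set $\Omega := \{\nabla f \ne 0\}$, define the $C^1$ vector fields
\[
N := \frac{\nabla f}{\|\nabla f\|}, \qquad F := \frac{\nabla f}{\|\nabla f\|^2}.
\]
The field $F$ is the infinitesimal form of the projection \cite[Prop 4.4, Prop 4.5]{source}, a fact that also follows from our argument. Here the level $t$ is allowed to be critical.

\begin{prp}\label{prp:local}
Let $x \in \Omega$ and $t = f(x)$. For small $\eta > 0$, the point $x$ has a unique nearest point $P_{t,\eta}(x)$ in $\level_{t+\eta}$, and $(P_{t,\eta}(x) - x)/\eta \to F(x)$ as $\eta \to 0$.
\end{prp}

To reach a distant level one therefore integrates $F$. For $x \in \Omega$, let $\zeta_x$ be the maximal solution in $\Omega$ of $\dot\zeta_x = F(\zeta_x)$ with $\zeta_x(0) = x$. This is the flow of \cite{source}, up to the time it meets a critical point.

\begin{thm}\label{thm:flow}
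We have $f(\zeta_x(\tau)) = f(x) + \tau$ wherever $\zeta_x$ is defined. If $t < s$ and $f$ has no critical value in $[t,s]$, then $x \mapsto \zeta_x(s-t)$ is a diffeomorphism from $\level_t$ onto $\level_s$.
\end{thm}

\section{DISCUSSION}

Our proof studies the map $Q$ that takes $y \in \level_s$ along its normal line to $\level_t$. The ingredients have all been used before. The inverse of a projection is written in this form in \cite[Sec 7]{source} and in \cite{qiao, pruss}, and the projection is interpreted as a backward Euler step in \cite[Sec 4.1]{sequel}. The estimate of $f$ along a normal line is the descent lemma of optimization. It appears with the same threshold in \cite[Lem 5.3]{sequel}, where it bounds the distance to the next level set. Inequality \eqref{chord} below, and the device of applying it at both ends of a chord, are due to Federer \cite[Th 4.8(7)--(8)]{federer}. For a level set the inequality is just Taylor's formula.

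The simplification comes from the order of the argument. In \cite{source}, the projection is first shown to be a homeomorphism, by way of \cite{federer} and \cite{chazal}, and $Q$ is introduced afterwards as its inverse. But $Q$ can be defined beforehand by a monotone equation in one real unknown, which makes it single-valued and $C^1$ from the start. Every nearest point to $x$ is then a preimage of $x$ under $Q$. The existence of nearest points thus gives the surjectivity of $Q$, and the injectivity of $Q$ gives the uniqueness of nearest points. Finally, the inequality that proves injectivity also bounds the differential of $Q$ from below, so this differential never has to be computed.

Like the theorems of \cite{source}, ours do not describe how a whole level set passes through a critical level.

\section{PROOFS}

\subsection{Preliminaries}

A level set without critical points is a closed $C^2$ hypersurface with unit normal $N$ (a discrete set if $d = 1$). We use the following textbook facts.
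\begin{itemize}
\item {\em Lagrange multipliers.} If $y \in \Omega$ is a point of $\level_s$ nearest to $x$, then $x - y$ is a multiple of $N(y)$.
\item {\em Implicit function theorem.} Let $g(y,u)$ be a real $C^1$ function, with $y$ in a manifold and $u$ in an open interval, such that $\partial_u g > 0$. If $g(y,u) = t$ has a solution $u(y)$ for every $y$, then $y \mapsto u(y)$ is $C^1$.
\item {\em Inverse function theorem.} A $C^1$ bijection between manifolds of equal dimension, with injective differential at every point, is a diffeomorphism.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:explicit}}

{\em Claim 1: For $y$ in either level set, there is exactly one $u(y) \in (-r,r)$ such that $y + u(y) N(y)$ lies in the other.}
Let $g(y,u) := f(y + uN(y))$. For $|u| < r$,
\[
\partial_u g(y,u) = N(y)^\top \nabla f(y + uN(y)) \ge p - \kappa |u| > 0.
\]
Since $\int_0^r (p - \kappa u)\, {\rm d}u = p^2/(2\kappa)$, the function $g(y,\cdot)$ takes on $(-r,r)$, exactly once, each value that differs from $f(y)$ by less than $p^2/(2\kappa)$. By \eqref{gap}, the claim follows.

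We may therefore define
\[
Q : \level_s \to \level_t, \qquad Q(y) := y + u(y) N(y),
\]
and $Q$ is $C^1$ by the implicit function theorem.

\medskip\noindent
{\em Claim 2: Each $x \in \level_t$ has a nearest point in $\level_s$, and any such point $y$ satisfies $Q(y) = x$.}
By Claim~1 applied to $x$, the closed set $\level_s$ has a point at distance less than $r$ from $x$. So nearest points exist, and any one of them, $y$, has $\|x - y\| < r$. By Lagrange multipliers, $x = y + uN(y)$ with $|u| < r$. The uniqueness in Claim~1 forces $u = u(y)$.

\medskip\noindent
{\em Claim 3: $Q$ is injective, and so is its differential at every point.}
Take $y, z \in \level_s$. As $f(y) = f(z)$, Taylor's formula gives $|\nabla f(y)^\top (z-y)| \le \frac{\kappa}{2} \|z-y\|^2$, and hence
\begin{equation}\label{chord}
|N(y)^\top (z-y)| \le \frac{\|z-y\|^2}{2r}.
\end{equation}
The same bound holds with $N(z)$ in place of $N(y)$. Therefore
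\begin{equation}\label{monotone}
(Q(z) - Q(y))^\top (z-y) \ge \Big(1 - \frac{|u(y)| + |u(z)|}{2r}\Big) \|z-y\|^2.
\end{equation}
Using $|u(z)| < r$ and the Cauchy--Schwarz inequality, we get
\[
\|Q(z) - Q(y)\| \ge c(y) \|z-y\|, \qquad c(y) := \frac{r - |u(y)|}{2r} > 0.
\]
So $Q$ is injective. Letting $z$ tend to $y$ along a curve in $\level_s$ with velocity $v$ at $y$ gives $\|DQ(y) v\| \ge c(y) \|v\|$, which proves the claim.

\medskip
By Claims 2 and 3 and the inverse function theorem, $Q$ is a diffeomorphism from $\level_s$ onto $\level_t$. By Claim~2, the only point of $\level_s$ nearest to $x \in \level_t$ is $Q^{-1}(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

It remains to choose the constants. The set $\up_t$ is compact: outside a ball containing $\level_t$, the function $f - t$ has constant sign on each connected component, and this sign is negative because $f$ is integrable.

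Take $p > 0$ such that $\|\nabla f\| > p$ on $\level_t$. The compact set $\up_t \cap \{\|\nabla f\| \le p\}$ misses $\level_t$, so $f \ge t + \eta_0$ on it for some $\eta_0 > 0$. Hence $\|\nabla f\| > p$ on $\level_{t+\eta}$ for $0 \le \eta < \eta_0$. Let $\kappa \ge p$ bound $\|\nabla^2 f\|$ on a ball containing $B(\up_t, 1)$. Then $r \le 1$, and Theorem~\ref{thm:explicit} applies with $s = t + \eta$ whenever $0 < \eta < \min\{\eta_0, p^2/(2\kappa)\}$. \qed

\subsection{Proof of Proposition~\ref{prp:local}}

Fix a ball centered at $x$ on which $\|\nabla f\| \ge p$ and $\|\nabla^2 f\| \le \kappa$ for some $p, \kappa > 0$, and let $r := p/\kappa$. The function $u \mapsto f(x + uN(x))$ has positive derivative at $0$, so $\dist(x, \level_{t+\eta}) = O(\eta)$. For small $\eta$, any two nearest points $y, z$ thus lie in the ball and satisfy $x = y + uN(y) = z + u'N(z)$ with $|u| = |u'| < r$. The computation in \eqref{chord}--\eqref{monotone} involves $f$ only on the segment $[y,z]$, and here it gives $0 \ge (1 - |u|/r) \|z-y\|^2$. So $y = z$.

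Now write $y - x = \lambda \nabla f(y)$, where $\lambda = O(\eta)$. Taylor's formula at $y$ gives $\eta = \lambda \|\nabla f(y)\|^2 + O(\eta^2)$. Hence $(y-x)/\eta = F(y) + O(\eta) \to F(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}

We use the basic theorem on $C^1$ vector fields \cite[Ch 17]{hirsch}: solutions are unique, the map $(\tau, x) \mapsto \zeta_x(\tau)$ is $C^1$ on its open domain, and a maximal solution leaves every compact subset of $\Omega$ as it approaches a finite endpoint of its time interval.

The first assertion holds because $\frac{\rm d}{{\rm d}\tau} f(\zeta_x) = \nabla f(\zeta_x)^\top F(\zeta_x) = 1$. For the second, $\{t \le f \le s\}$ is a subset of $\Omega$, and it is compact because $\up_t$ is (Section~\ref{sec:proof_main}). By the first assertion, a solution run forward from $\level_t$, or backward from $\level_s$, cannot leave this set within time $s-t$. It therefore exists for that long and ends on the other level set. The maps $x \mapsto \zeta_x(s-t)$ on $\level_t$ and $y \mapsto \zeta_y(t-s)$ on $\level_s$ are $C^1$, and by uniqueness they are inverse to each other. \qed

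\section{FINER RESULTS}
\label{sec:finer}

We end with two examples, which play no part in the proofs above. They show that the constant in \eqref{gap} is optimal and that boundedness cannot be dropped from Theorem~\ref{thm:main}.

\begin{prp}\label{prp:sharp}
In every dimension, Theorem~\ref{thm:explicit} becomes false if $p^2/(2\kappa)$ is replaced by $C p^2/\kappa$ with $C > 1/2$.
\end{prp}

\begin{proof}
Let $w$ be the continuous function equal to $-1$ on $[0,2]$, to $1$ on $[4,5]$, to $0$ on $[7,\infty)$, and linear on the two remaining intervals. Then $\int_0^\rho w$ is negative for $0 < \rho < 7$ and zero for $\rho \ge 7$. Define $b$ by $b'(\rho) = \int_0^\rho w$ and $b(7) = 0$, and set $\beta(x) := b(\|x\|)$. This is a compactly supported $C^2$ bump, radially decreasing, and equal to $h - \|x\|^2/2$ for $\|x\| \le 2$, where $h := b(0) > 2$. The eigenvalues of its Hessian at radius $\rho > 0$ are among $w(\rho)$ and $b'(\rho)/\rho$, so $\|\nabla^2 \beta\| \le 1$.

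Multiplying $f$ and the levels by a positive constant does not change $\kappa |s-t|/p^2$, so we ignore normalization. Let
\[
f(x) := \beta(x) + a^2 \beta\big((x-m)/a\big), \qquad a := \sqrt{1 + 1/h},
\]
with $m$ far enough from the origin that the two supports are disjoint. Then $\|\nabla^2 f\| \le 1$, and $f(x) = h + 1 - \|x-m\|^2/2$ for $\|x-m\| \le 2$. Take $t = h - 1/2$ and $s = h + \varepsilon$, with $0 < \varepsilon \le 1/2$. The set $\level_t$ consists of two spheres, of radii $1$ and $\sqrt3$, while $\level_s$ is one sphere, of radius $\sqrt{2 - 2\varepsilon} \ge 1$. On each sphere $\|\nabla f\|$ equals the radius. Thus we may take $p = \kappa = 1$, and $s - t = 1/2 + \varepsilon$, yet the two level sets are not homeomorphic.
\end{proof}

\begin{rem}\label{rem:bounded}
With the same bump and a unit vector $e$, the function
\[
f(x) := \frac1h \sum_{n \ge 1} \Big(1 + \frac1n\Big)\, \beta\big(2^n (x - 10 n e)\big)
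\]
is, up to normalization, a $C^2$ density whose critical points in $\{f > 0\}$ are non-degenerate. Its unbounded level set $\level_1$ contains no critical point and has infinitely many components. For every $\eta > 0$, the set $\level_{1+\eta}$ has only finitely many, so the conclusion of Theorem~\ref{thm:main} fails.
\end{rem}

\end{document}
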